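\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\boldsymbol{\mathcal{W}}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}[1]{{\lfloor #1 \rfloor_h}}

\title{A Short Proof of the Complexity Guarantee for\\
Unadjusted Hamiltonian MCMC with\\ Stratified Monte Carlo Time Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the complexity theorem of Bou-Rabee and Marsden for
unadjusted Hamiltonian Monte Carlo with stratified Monte Carlo time integration.
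For a target $\mu(dx)\propto e^{-U(x)}dx$ on $\R^d$, with $U$ $K$-strongly convex
and $L$-gradient Lipschitz, their theorem bounds the number of gradient evaluations
needed for accuracy $\eps$ in $L^2$-Wasserstein distance by
$O((d/K)^{1/3}(L/K)^{5/3}\eps^{-2/3})$ times a logarithm. The new proof inserts a
stationary Hamiltonian trajectory into the numerical scheme, bounds the residual,
and expands one square. It uses no auxiliary flow, no phase-space metric and no
Gr\"onwall inequality. It covers the full range of hyperparameters, and it lowers
the exponent of $L/K$ from $5/3$ to $4/3$.
\end{abstract}

\section{Introduction}

Unadjusted Hamiltonian Monte Carlo (uHMC) samples approximately from
$\mu(dx)\propto e^{-U(x)}dx$ by repeatedly drawing a Gaussian velocity and
integrating Newton's equation $\ddot q=-\nabla U(q)$ numerically, for a duration $T$
with time step size $h$. Bou-Rabee and Marsden \cite{BM} proposed a
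\emph{stratified Monte Carlo} (sMC) integrator for this purpose, which evaluates the
force at one random time in each step. Their main theorem shows that, if $U$ is
$K$-strongly convex and $L$-gradient Lipschitz, then the chain started from $\nu$
comes within $\eps$ of $\mu$ in the $L^2$-Wasserstein distance $\W^2$ after
\begin{equation}\label{eq:BM}
O\left(\Big(\frac dK\Big)^{1/3}\Big(\frac LK\Big)^{5/3}\eps^{-2/3}
\log\Big(\frac{2\W^2(\mu,\nu)}{\eps}\Big)^+\right)
\quad\text{gradient evaluations.}
\end{equation}
This paper gives a simpler proof of that theorem, for the same algorithm and under
the same hypotheses.

\subsection{State of the Art}

The proof in \cite{BM} has two halves. The first shows that the numerical chain is
contractive. It adapts the co-coercivity argument of Chen and Vempala \cite{CV} for
the exact flow, which sharpened work of Mangoubi and Smith \cite{MS}, and applies
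variation of parameters to a second-order equation for the squared distance. The
second half bounds the global error of the integrator by way of a third,
`semi-exact' flow. It needs a priori bounds on trajectories, two different metrics
on phase space, and a discrete Gr\"onwall argument in each. The halves are joined
through the invariant measure of the numerical chain.

Later work keeps this division. Bou-Rabee and Schuh \cite{BS} treat contractivity
and discretization error separately for the same integrator in a mean-field
setting. For higher-order randomized integrators, Bou-Rabee and Kleppe \cite{BK}
avoid the semi-exact flow by following Milstein's local error method \cite{MT}.
They combine Lipschitz continuity of the exact flow, a priori bounds, a local bias
estimate and a local mean-square estimate in a Gr\"onwall recursion; contractivity
remains a separate input. Local error arguments also underlie the analysis of the
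randomized midpoint method of Shen and Lee for Langevin dynamics \cite{SL,YKD}.
Bou-Rabee, Mitra and Wibisono \cite{BMW} upgrade Wasserstein bounds for uHMC to
bounds in KL divergence. Other samplers now achieve a better dimension dependence
than \eqref{eq:BM} for such targets \cite{CCLZ}. Our concern is the proof of
\eqref{eq:BM}, and the question is: \emph{can one estimate replace both the
contraction argument and the global error analysis?}

\subsection{Short Summary of Main Results}

Let $\tilde\pi$ be the transition kernel of uHMC with sMC time integration.
For $LT^2\le1/8$, Theorem~\ref{thm:conv} states that
\begin{equation}\label{eq:intro}
\W^2(\mu,\nu\tilde\pi^m)\ \le\ e^{-mKT^2/4}\,\W^2(\mu,\nu)
+8\Big(\frac dK\Big)^{1/2}\Big(\frac LK\Big)^{1/2}\Big(\frac hT\Big)^{3/2}.
\end{equation}
The main theorem of \cite{BM}, with its original constants, follows by substitution
(Theorem~\ref{thm:complexity}). So does \eqref{eq:BM} with $4/3$ in place of $5/3$.

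To prove \eqref{eq:intro}, we eliminate the velocity and write the integrator as one
integral equation for the points at which the force is evaluated. Two estimates
remain.
\begin{enumerate}[label=(\roman*)]
\item A solution of this equation contracts towards any path that solves it
approximately, up to the size of the residual (Lemma~\ref{lem:stab}). This follows
by expanding a square.
\item A stationary exact trajectory has a residual of order $h^{3/2}$
(Lemma~\ref{lem:res}). Since that trajectory does not depend on the random times,
this is the usual variance computation of stratified sampling.
\end{enumerate}
No error is propagated from one integration step to the next, and the invariant
measure of $\tilde\pi$ plays no role.

The ingredients have precedents. Synchronous coupling with co-coercivity is used in
\cite{CV,BM}. Comparison with a stationary exact process, together with the bound
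$\int|\nabla U|^2d\mu\le Ld$, is Dalalyan's approach to the Langevin algorithm
\cite{Da}; see also \cite{DM}. Kruse and Wu \cite{KW} analyze randomized ODE solvers
through the quadrature error along the exact solution. The integral form of Newton's
equation is common in work on HMC \cite{BE,CCLZ}, and Lemma~\ref{lem:three} is a
variant of the perturbed strong convexity inequality used in optimization \cite{Ka}.
The contribution here is the way they are combined, through the equation
\eqref{eq:Y} and the single estimate of Lemma~\ref{lem:stab}.

\subsection{Organization of the Paper}

Section~\ref{sec:uhmc} defines the chain, states the two estimates, and deduces the
theorems. Section~\ref{sec:proofs} proves the two estimates.
Appendix~\ref{app:refined}, which the main proof does not use, extracts a sharper
dependence on $L/K$ from the same argument.

\section{uHMC with sMC time integration}\label{sec:uhmc}

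\subsection{Notation}

For random vectors in $\R^d$, write $\langle Z,Z'\rangle=E[Z\cdot Z']$ and
$\|Z\|=\langle Z,Z\rangle^{1/2}$. The probability measures on $\R^d$ with finite
second moment form the space $\PM^2(\R^d)$, on which $\W^2(\nu,\eta)$ is the infimum
of $\|X-X'\|$ over all $X\sim\nu$ and $X'\sim\eta$. Finally,
$\log(a)^+=\max(\log a,0)$.

\subsection{Definition of the uHMC Algorithm with sMC time integration}

The \emph{exact flow} from $(x,v)$ solves $\dot q_t=p_t$, $\dot p_t=-\nabla U(q_t)$
with $(q_0,p_0)=(x,v)$. Equivalently,
\begin{equation}\label{eq:q}
q_t=x+tv-\int_0^t(t-s)\,\nabla U(q_s)\,ds .
\end{equation}

Fix $T>0$ and $n\in\mathbb N$, and put $h=T/n$ and $t_i=ih$. Let
$\mathcal U_0,\dots,\mathcal U_{n-1}$ be independent, with $\mathcal U_i$ uniform on
the stratum $[t_i,t_{i+1})$. The sMC integrator of \cite{BM} starts at
$(\tilde Q_0,\tilde P_0)=(x,v)$ and iterates
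\begin{equation}\label{eq:smc}
\tilde Q_{t_{i+1}}=\tilde Q_{t_i}+h\tilde P_{t_i}+\tfrac12h^2F_i,\qquad
\tilde P_{t_{i+1}}=\tilde P_{t_i}+hF_i,
\end{equation}
where $F_i=-\nabla U\big(\tilde Q_{t_i}+(\mathcal U_i-t_i)\tilde P_{t_i}\big)$.

For $t\in[t_i,t_{i+1})$ set $\lb t=t_i$ and $\tau_t=\mathcal U_i$, and set
$\lb T=T$. Define the \emph{sMC path}
\[
Y_t=\tilde Q_{\lb t}+(t-\lb t)\tilde P_{\lb t},\qquad 0\le t\le T,
\]
so that $F_i=-\nabla U(Y_{\mathcal U_i})$ and $Y_T=\tilde Q_T$. By \eqref{eq:smc},
passing from $i$ to $i+1$ changes the affine function
$t\mapsto\tilde Q_{t_i}+(t-t_i)\tilde P_{t_i}$ by
$(\frac12h^2+h(t-t_{i+1}))F_i=\int_{t_i}^{t_{i+1}}(t-s)F_i\,ds$. Summing these
changes gives
\begin{equation}\label{eq:Y}
Y_t=x+tv-\int_0^{\lb t}(t-s)\,\nabla U(Y_{\tau_s})\,ds .
\end{equation}
We also allow $h=0$, with $\lb t=\tau_t=t$; then \eqref{eq:Y} is \eqref{eq:q}.
The times $\tau_s$, $0\le s<T$, and the final time $T$ are called \emph{nodes}.
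A node $t$ may be random, but $\lb t$ is not.

\begin{definition}[uHMC with sMC time integration]
The transition kernel $\tilde\pi(x,\cdot)$ is the law of $Y_T$, where $Y$ is the sMC
path from $(x,\xi)$ and $\xi\sim\mathcal N(0,I_d)$ is independent of
$(\mathcal U_i)$.
\end{definition}

\subsection{Assumptions}

The hypotheses are those of \cite{BM}, and they are in force in every statement
below.

\begin{assumption}
The function $U:\R^d\to\R$ is of class $C^1$, and for some $0<K\le L$ and all
$x,y\in\R^d$:
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item $U(x)\ge U(0)=0$;\label{A1}
\item $|\nabla U(x)-\nabla U(y)|\le L|x-y|$;\label{A2}
\item $(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge K|x-y|^2$.\label{A3}
\end{enumerate}
The hyperparameters satisfy $LT^2\le1/8$, and either $h=0$ or $T/h\in\mathbb N$.
\end{assumption}

We use the classical fact that the exact flow conserves energy and volume, and
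hence preserves $\mu\otimes\mathcal N(0,I_d)$ \cite{BSS}. Since
$|\nabla U(x)|\le L|x|$, exact and sMC paths are bounded on $[0,T]$ by a constant
times $|x|+|v|$. Thus all second moments below are finite, and $\tilde\pi$ maps
$\PM^2(\R^d)$ into itself. Convexity enters through the following inequality, whose
left half is co-coercivity.

\begin{lemma}[Three-Point Inequality]\label{lem:three}
Let $x,y,u\in\R^d$, $w=x-y$ and $g=\nabla U(x)-\nabla U(y)$. Then
\[
L^{-1}|g|^2\ \le\ w\cdot g\ \le\ 2\,u\cdot g-K|u|^2+L|w-u|^2 .
\]
\end{lemma}

\begin{proof}
Mollification preserves \ref{A2} and \ref{A3} and approximates $\nabla U$ pointwise,
so we may take $U$ smooth. Then $g=Hw$, where $H=\int_0^1\nabla^2U(y+\theta w)\,d\theta$
is symmetric with spectrum in $[K,L]$. The two claims follow from $H^2\preceq LH$
and from
\[
w\cdot Hw=2\,u\cdot Hw-u\cdot Hu+(w-u)\cdot H(w-u).\qedhere
\]
\end{proof}

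\subsection{$L^2$-Wasserstein Convergence}

Given an initial velocity $\xi$, the \emph{residual} of a path $(y_t)_{0\le t\le T}$
is the amount by which it fails to satisfy \eqref{eq:Y}:
\begin{equation}\label{eq:r}
r_t=y_0+t\xi-\int_0^{\lb t}(t-s)\,\nabla U(y_{\tau_s})\,ds-y_t .
\end{equation}
Throughout, let
\[
\gamma=KT^2/4\qquad\text{and}\qquad\delta=(d\,L\,T\,h^3)^{1/2}.
\]

\begin{lemma}[Contractivity up to a Residual]\label{lem:stab}
Let $Y$ be the sMC path from square-integrable initial data $(Y_0,\xi)$. Let $y$ be
a random path with $E\sup_t|y_t|^2<\infty$ whose residual satisfies $\|r_t\|\le R$
at every node $t$. Then $z=Y-y$ satisfies
\[
\|z_T\|^2\ \le\ (1-2\gamma)\|z_0\|^2+2\langle z_0,r_T\rangle+3R^2 .
\]
\end{lemma}

\begin{lemma}[Residual of a Stationary Trajectory]\label{lem:res}
Let $q$ be the exact trajectory from $(q_0,\xi)\sim\mu\otimes\mathcal N(0,I_d)$,
with $(q_0,\xi)$ independent of $(\mathcal U_i)$. Then the residual of $q$ satisfies
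$\|r_t\|\le\delta$ at every node $t$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}. Together they give
\eqref{eq:intro}.

\begin{theorem}[$\W^2$-Convergence of uHMC]\label{thm:conv}
For all $\nu\in\PM^2(\R^d)$ and $m\in\mathbb N_0$,
\[
\W^2(\mu,\nu\tilde\pi^m)\ \le\ e^{-\gamma m}\,\W^2(\mu,\nu)+2\delta/\gamma .
\]
\end{theorem}

\begin{proof}
Let $(Y_0,q_0)$ be any coupling of $\nu$ and $\mu$, and take this pair,
$\xi\sim\mathcal N(0,I_d)$ and $(\mathcal U_i)$ independent. Run the sMC path $Y$
from $(Y_0,\xi)$ and the exact trajectory $q$ from $(q_0,\xi)$, so that
$Y_T\sim\nu\tilde\pi$ and $q_T\sim\mu$. By Lemmas~\ref{lem:stab} and~\ref{lem:res},
and since $\gamma\le1/2$, the difference $z=Y-q$ satisfies
\[
\|z_T\|^2\ \le\ (1-2\gamma)\|z_0\|^2+2\delta\|z_0\|+3\delta^2
\ \le\ \big((1-\gamma)\|z_0\|+2\delta\big)^2 .
\]
Hence $\W^2(\mu,\nu\tilde\pi)\le(1-\gamma)\W^2(\mu,\nu)+2\delta$. Iterate, and sum
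the geometric series.
\end{proof}

\subsection{$L^2$-Wasserstein Complexity}

The next statement is the main theorem of Bou-Rabee and Marsden
\cite[Theorem~11]{BM}.

\begin{theorem}[$\W^2$-Complexity of uHMC]\label{thm:complexity}
Let $\nu\in\PM^2(\R^d)$, $\eps>0$ and $c=KT^2/6$. Then
$\W^2(\mu,\nu\tilde\pi^m)\le\eps$ whenever
\[
m\ \ge\ m^\star=c^{-1}\log\Big(\frac{2\W^2(\mu,\nu)}{\eps}\Big)^+
\quad\text{and}\quad
h\ \le\ h^\star=e^{-4}\left(\frac{c\,(\eps/2)}{d^{1/2}(L/K)^{1/2}L^{1/4}}\right)^{2/3}.
\]
\end{theorem}

\begin{proof}
Since $\gamma\ge c$, the first term in Theorem~\ref{thm:conv} is at most $\eps/2$.
Since $LT^2\le1$ and $L\ge K$, we have
$\delta\le d^{1/2}L^{1/4}h^{3/2}\le e^{-6}c\,\eps/2$, so the second term is at most
$e^{-6}\eps$.
\end{proof}

\begin{remark}[Number of Gradient Evaluations]\label{rmk:count}
A run costs $m\,T/h$ gradient evaluations. For $T=(8L)^{-1/2}$, the quantity
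$m^\star T/h^\star$ has the order \eqref{eq:BM}; as in \cite{BM}, such counts
disregard rounding to integers. By \eqref{eq:intro}, it is already enough to take
\[
m=\left\lceil32\,\frac LK\log\Big(\frac{2\W^2(\mu,\nu)}{\eps}\Big)^+\right\rceil,
\qquad
\frac Th=\left\lceil\Big(\frac dK\Big)^{1/3}\Big(\frac LK\Big)^{1/3}
\Big(\frac{16}{\eps}\Big)^{2/3}\right\rceil,
\]
which gives \eqref{eq:BM} with $(L/K)^{4/3}$ in place of $(L/K)^{5/3}$.
\end{remark}

\subsection{$L^2$-Wasserstein Contractivity and Asymptotic Bias}

The two intermediate theorems of the original proof \cite[Theorems~6 and~10]{BM}
were not needed above. They now follow, with better constants and without the
factor $(L/K)^{1/2}$ in the bias.

\begin{corollary}[$\W^2$-Contractivity and Asymptotic Bias of uHMC]
For $\nu,\eta\in\PM^2(\R^d)$, we have
$\W^2(\nu\tilde\pi,\eta\tilde\pi)\le(1-\gamma)\W^2(\nu,\eta)$. The kernel
$\tilde\pi$ has a unique invariant measure $\tilde\mu$ in $\PM^2(\R^d)$, and
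\[
\W^2(\mu,\tilde\mu)\ \le\ 2\delta/\gamma\ \le\ 2\,c^{-1}d^{1/2}L^{1/4}h^{3/2}.
\]
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:stab}, let $y$ be a second sMC path with the same $\xi$ and
$(\mathcal U_i)$. Its residual vanishes, and $\sqrt{1-2\gamma}\le1-\gamma$ gives
contractivity. The space $(\PM^2(\R^d),\W^2)$ is complete \cite[Theorem~6.18]{Vi},
so $\tilde\pi$ has a unique fixed point $\tilde\mu$ in it. Finally, take
$\nu=\tilde\mu$ and $m\to\infty$ in Theorem~\ref{thm:conv}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Contractivity up to a Residual}

The displacement $z_t-z_0$ is controlled by a weighted mean square $\Gamma$ of the
force differences. Lemma~\ref{lem:three} supplies a negative multiple of $\Gamma$
that absorbs it.

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Put $g_s=\nabla U(Y_{\tau_s})-\nabla U(y_{\tau_s})$ and
$\Gamma=\int_0^T(T-s)\|g_s\|^2ds<\infty$. By \eqref{eq:Y} and \eqref{eq:r},
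\begin{equation}\label{eq:z}
z_t-z_0=r_t-\int_0^{\lb t}(t-s)\,g_s\,ds .
\end{equation}
Hence $|z_t-z_0|\le|r_t|+\int_0^T(T-s)|g_s|\,ds$ for all $t\in[0,T]$. Since
$\int_0^T(T-s)\,ds=T^2/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:D}
\|z_t-z_0\|^2\ \le\ D:=2R^2+T^2\Gamma\qquad\text{at every node }t.
\end{equation}
Apply Lemma~\ref{lem:three} with $w=z_{\tau_s}$ and $u=z_0$, and take expectations:
\begin{equation}\label{eq:gain}
2\langle z_0,g_s\rangle\ \ge\ K\|z_0\|^2+L^{-1}\|g_s\|^2-LD .
\end{equation}
Now expand $\|z_0+(z_T-z_0)\|^2$:
\begin{align*}
\|z_T\|^2
&\overset{\eqref{eq:z}}{=}\|z_0\|^2+2\langle z_0,r_T\rangle
-\int_0^T(T-s)\,2\langle z_0,g_s\rangle\,ds+\|z_T-z_0\|^2\\
&\overset{\eqref{eq:D},\eqref{eq:gain}}{\le}
\Big(1-\frac{KT^2}2\Big)\|z_0\|^2+2\langle z_0,r_T\rangle
-\frac\Gamma L+\Big(1+\frac{LT^2}2\Big)D .
\end{align*}
Because $LT^2\le1/8$, the last term is at most $3R^2+\Gamma/L$.
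\end{proof}

\subsection{Proof of the Residual Bound}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
If $h=0$, then $r=0$; so let $h=T/n$. Put $f_s=\nabla U(q_s)$. At all times,
$(q_s,p_s)\sim\mu\otimes\mathcal N(0,I_d)$. Therefore
\begin{equation}\label{eq:f}
\|f_s\|^2\le L\int x\cdot\nabla U(x)\,\mu(dx)=Ld,\qquad
\|f_s-f_{s'}\|\le L\|q_s-q_{s'}\|\le L\sqrt d\,|s-s'| .
\end{equation}
The first bound uses Lemma~\ref{lem:three} with $\nabla U(0)=0$, and then
integration by parts. The second uses $\|\dot q_s\|=\sqrt d$.

For $u\in[0,T]$, consider the quadrature error $M_u=\int_0^u(f_s-f_{\tau_s})\,ds$.
Cut this integral at the grid points into at most $n$ pieces. Since $\tau_s$ is
independent of $f$ and $|s-\tau_s|\le h$, each piece has norm at most
$L\sqrt d\,h^2$ by \eqref{eq:f}. Given $(q_0,\xi)$, the pieces are independent.
Each piece over a full stratum, that is, each except possibly the last, has
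conditional mean zero because $\mathcal U_i$ is uniform. So the pieces are pairwise
orthogonal, and
\begin{equation}\label{eq:M}
\|M_u\|\ \le\ \sqrt n\,L\sqrt d\,h^2\ =\ \sqrt L\,\delta .
\end{equation}

Let $t$ be a node and $a=\lb t$. By \eqref{eq:q}, \eqref{eq:r} and Fubini's theorem,
\[
r_t=\int_0^a(t-s)(f_s-f_{\tau_s})\,ds+\int_a^t(t-s)f_s\,ds
=\int_0^tM_{u\wedge a}\,du+\int_a^t(t-s)f_s\,ds .
\]
Thus $|r_t|\le\int_0^T|M_{u\wedge a}|\,du+\int_a^{a+h}(a+h-s)|f_s|\,ds$. As $a$ is
deterministic, Minkowski's inequality, \eqref{eq:f}, \eqref{eq:M} and $h\le T$ yield
\[
\|r_t\|\ \le\ T\sqrt L\,\delta+\tfrac12h^2\sqrt{Ld}
\ \le\ \big(8^{-1/2}+\tfrac12\big)\,\delta\ \le\ \delta .\qedhere
\]
\end{proof}

\appendix

\section{A Sharper Dependence on the Condition Number}\label{app:refined}

The proof of Theorem~\ref{thm:conv} bounds $\langle z_0,r_T\rangle$ by
$\delta\|z_0\|$, although only the average of $r_T$ over the random times
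contributes. Treating mean and mean-square errors separately, as in \cite{MT,SL},
gives more.

\begin{theorem}[Refined $\W^2$-Convergence of uHMC]
Let $h=T/n$. For all $\nu\in\PM^2(\R^d)$ and $m\in\mathbb N_0$,
\[
\W^2(\mu,\nu\tilde\pi^m)\ \le\ e^{-\gamma m}\,\W^2(\mu,\nu)
+\Big(\frac dK\Big)^{1/2}\left(\frac1{n^{3/2}}+\frac{(L/K)^{1/2}}{8n^2}\right).
\]
\end{theorem}

\begin{proof}
Use the coupling in the proof of Theorem~\ref{thm:conv}, with $f_s=\nabla U(q_s)$,
and let $s_i=t_i+h/2$. Then
$r_T=\int_0^T(T-s)f_s\,ds-\sum_ih(T-s_i)f_{\mathcal U_i}$, so
\[
E[r_T\mid Y_0,q_0,\xi]=\sum_{i=0}^{n-1}\int_{t_i}^{t_{i+1}}(s_i-s)f_s\,ds
=\sum_{i=0}^{n-1}\int_{t_i}^{t_{i+1}}(s_i-s)(f_s-f_{s_i})\,ds .
\]
By \eqref{eq:f}, this has norm at most $\beta=L\sqrt d\,Th^2/12$. Hence
$\langle z_0,r_T\rangle\le\beta\|z_0\|$, and by Lemmas~\ref{lem:stab}
and~\ref{lem:res} the distances $\Delta_m=\W^2(\mu,\nu\tilde\pi^m)$ satisfy
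\[
\Delta_{m+1}^2\ \le\ (1-2\gamma)\Delta_m^2+2\beta\Delta_m+3\delta^2 .
\]
Put $b=\beta/\gamma+\delta\sqrt{3/(2\gamma)}$ and $A_m=(1-\gamma)^m\Delta_0+b$.
Since $A_{m+1}=A_m-\gamma(A_m-b)$ and $A_m\ge b$,
\[
A_{m+1}^2\ \ge\ (1-2\gamma)A_m^2+2\gamma bA_m
\ \ge\ (1-2\gamma)A_m^2+2\beta A_m+3\delta^2 .
\]
By induction, $\Delta_m\le A_m$. The claim follows from $LT^2\le1/8$ and
\[
b=(LT^2)^{1/2}\Big(\frac dK\Big)^{1/2}
\left(\frac{(L/K)^{1/2}}{3n^2}+\frac{\sqrt6}{n^{3/2}}\right).\qedhere
\]
\end{proof}

With $T$ and $m$ as in Remark~\ref{rmk:count}, and again up to rounding, the number
of gradient evaluations becomes
\[
O\left(\left[\Big(\frac dK\Big)^{1/3}\frac LK\,\eps^{-2/3}
+\Big(\frac dK\Big)^{1/4}\Big(\frac LK\Big)^{5/4}\eps^{-1/2}\right]
\log\Big(\frac{2\W^2(\mu,\nu)}{\eps}\Big)^+\right).
\]
Up to logarithms, the term that dominates as $\eps\to0$ matches the one obtained by
Shen and Lee \cite{SL} for underdamped Langevin dynamics.

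\end{document}
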